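# Trust Region Paths for Banded Systems of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region algorithms of Duff, Nocedal and Reid and of Madsen compute a trial step by minimizing $\|F+Jd\|_1$ or $\|F+Jd\|_\infty$ subject to $\|d\|_\infty\le\Delta$. The optimal value is piecewise linear in $\Delta$, and a parametric simplex method that changes the radius needs a new basis for every piece it meets. We determine how the largest number of pieces grows when $J$ is a nonsingular $n\times n$ band matrix. For the minimax subproblem, with no restriction on the condition number, it is $O(n^2)$ with two diagonals, $n^{\Theta(\log n)}$ with three, and $2^{\Theta(n)}$ with four or more. For the $L_1$ subproblem it is $O(n^2)$ with two diagonals and $2^{\Theta(n)}$ with three or more. The last lower bound is attained by a periodic tridiagonal integer matrix of bounded condition number.

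**Key words:** nonlinear equation, trust region, band matrix, parametric linear programming, lower bound.

## 1. Introduction

Suppose that a system of $n$ nonlinear equations in $n$ unknowns has residual $F$ and Jacobian $J$ at the current iterate. A trust region algorithm with a linear model and a box-shaped region obtains its trial step from

$$v_q(\Delta)=\min\{\|F+Jd\|_q:\ \|d\|_\infty\le\Delta\}. \tag{1.1}$$

The choice $q=1$ is due to Duff, Nocedal and Reid (1987), and $q=\infty$ to Madsen (1975). Both give linear programs. When a step is rejected, (1.1) has to be solved again with the same $F$ and $J$ and a smaller radius.

Yuan (1994) treats these two algorithms and the Levenberg-Marquardt algorithm in one framework. For the 2-norm subproblem, the dependence on the radius is described by one scalar equation, and he argues that Newton's iteration solves it in polynomial time. For the $L_1$ subproblem he points instead to the sparsity of the simplex bases. Sparsity makes a pivot cheap. We ask whether it also limits the number of pivots needed to pass from one radius to another.

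The function $v_q$ is convex and piecewise linear on $[0,\infty)$. A *piece* is a maximal interval on which it is affine, and a *breakpoint* is a common endpoint of two pieces. Since $v_q$ is affine wherever one basis stays optimal, a method that follows the solution as $\Delta$ varies needs a different basis for each piece.

For $w\ge2$ we say that $J$ has $w$ diagonals if

$$J_{ij}=0\quad\text{unless}\quad i+2-w\le j\le i+1. \tag{1.2}$$

Thus $w=2$ means bidiagonal and $w=3$ tridiagonal. Let $N_q(n,w)$ be the largest number of pieces of $v_q$ over all $F\in\Re^n$ and all nonsingular $J\in\Re^{n\times n}$ with $w$ diagonals. We prove the following.

| | $w=2$ | $w=3$ | $w\ge4$ |
|---|---|---|---|
| $N_1(n,w)$ | $O(n^2)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |
| $N_\infty(n,w)$ | $O(n^2)$ | $n^{\Theta(\log n)}$ | $2^{\Theta(n)}$ |

All the lower bounds hold with $\Delta$ restricted to $[1,2]$, so they apply to a single halving of the radius. The main result is the entry $n^{\Theta(\log n)}$.

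Parametric linear programs with exponentially many pieces go back to Murty (1980). Gärtner, Helbling, Ota and Takahashi (2013) obtain them on the cube of Klee and Minty (1972), which has two variables in each inequality. Exponential regularization paths are given by Gärtner, Jaggi and Maria (2012) and by Mairal and Yu (2012). Our exponential examples adapt the folding mechanism of the Klee-Minty cube. What they add is the form (1.1) with a square matrix, the smallest possible bandwidth and, for $q=1$, a bounded condition number.

The order $n^{\Theta(\log n)}$ is known for parametric shortest paths. There the upper bound is due to Gusfield (1980) and the lower bound to Carstensen (1983); see also Mulmuley and Shah (2001) and, for planar graphs, Gajjar and Radhakrishnan (2019). These results do not give either of our bounds directly. Their examples use layered graphs of growing width, whereas a tridiagonal system passes only two numbers from one equation to the next. Nor is a narrow band enough for the upper bound, as the case $q=1$ shows.

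Section 2 gives some general facts and proves all entries of the table but the main one. In Section 3 we construct tridiagonal minimax subproblems with $n^{(1/2-o(1))\log_2n}$ pieces. In Section 4 we show that no tridiagonal minimax subproblem has more than $n^{O(\log n)}$ pieces. Section 5 discusses the scope of the results.

## 2. Trust Region Paths

We write $r(d)=F+Jd$. The number of pieces also measures the path of trial steps. Choose a solution of (1.1) at $\Delta=0$ and at every breakpoint, interpolate linearly, and keep the last solution for all larger radii. By convexity this solves (1.1) for every $\Delta$. Conversely, $v_q$ has at most $2n$ pieces on an interval where some solution is affine in $\Delta$.

Pieces cannot be destroyed by small perturbations.

**Lemma 2.1** *Let $g$ and $g_K$ be convex piecewise linear functions on an open interval, with $g_K\to g$ pointwise. Then $g_K$ has at least as many pieces as $g$ for all large $K$.*

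**Proof** Take disjoint closed intervals centered at the breakpoints of $g$. On each of them, the value of $g$ at the center is strictly below the mean of its values at the endpoints. The same holds for $g_K$ when $K$ is large, so each interval contains a breakpoint of $g_K$. □

For each $\Delta$, the value (1.1) is continuous in $J$. Hence $N_q(n,w)$ does not change if we admit singular matrices, or if we admit only a dense set of matrices satisfying (1.2). Also, $N_q(n,w)$ is nondecreasing in $w$. It is nondecreasing in $n$, because we can append an unknown $d_{n+1}$ and the residual $r_{n+1}=d_{n+1}$.

### 2.1. Elementary Upper Bounds

**Theorem 2.2** *For $q=1$ and $q=\infty$,*

$$N_q(n,w)\le6^n+1,\qquad N_q(n,2)\le2n(n+1)+1. \tag{2.1}$$

**Proof** Call a minimal linearly dependent subfamily of the $2n$ rows of $J$ and $I$ a *circuit*. It carries a dependence $J^Ty+\lambda=0$, unique up to a factor, with $y\ne0$.

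Let $\Delta,\mu\ge0$. By Farkas' lemma, applied with certificates of minimal support, the system $|r_i(d)|\le\mu$, $|d_i|\le\Delta$ is consistent if and only if every circuit satisfies

$$|y^TF|\le\mu\|y\|_1+\Delta\|\lambda\|_1 .$$

So $v_\infty$ is the maximum of zero and of one affine function for each circuit.

Next let $\Delta>0$ be a breakpoint of $v_1$. Then $(\Delta,v_1(\Delta))$ is the projection of a vertex of the polyhedron

$$\{(d,\Delta,\mu):\ \|d\|_\infty\le\Delta,\ \|r(d)\|_1\le\mu\}.$$

Those of the equations $r_i(d)=0$ and $d_i=\pm\Delta$ that hold at this vertex determine $(d,\Delta)$. Otherwise we could move both ways along a line on which $\|r\|_1$ is locally affine. Choose $n+1$ independent equations among them. Their gradients with respect to $d$ contain a circuit, and eliminating $d$ from the corresponding equations leaves a nontrivial equation for $\Delta$. Thus $\Delta$ is determined by a circuit and a sign for each of its rows of $I$. There are at most $2^n3^n$ such choices, which proves the first bound.

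For $w=2$ we may assume that all entries in the band are nonzero. Given a circuit, let $i,\dots,j-1$ be a maximal run of consecutive indices in the support of $y$. Then $\lambda_i\neq0$, and $\lambda_j\ne0$ if $j\le n$. Rows $i,\dots,j-1$ of $J$ and these one or two rows of $I$ are already dependent, so they form the whole circuit. Hence there are at most $n(n+1)/2$ circuits, each with at most four choices of signs. □

### 2.2. Duff-Nocedal-Reid Subproblems

Both exponential examples use the following folding recursion. Let $f_1=-3/2$ and $f_k=3\cdot6^{-k}$ for $k\ge2$. Fix $m\ge1$ and define

$$\xi_0^*(t)=-t,\qquad \xi_k^*(t)=\tfrac13|\xi_{k-1}^*(t)-f_k|,\qquad G(t)=\sum_{k=0}^m\xi_k^*(t). \tag{2.2}$$

**Lemma 2.3** *On $[1,2]$ the function $G$ has $2^m$ pieces, and $0\le\xi_k^*\le6^{-k}$ for $k\ge1$. Moreover, if $\delta_k\ge0$ and*

$$\xi_0\ge-t,\qquad \xi_k\ge\tfrac13|\xi_{k-1}-f_k|-\delta_k\quad(k=1,\dots,m), \tag{2.3}$$

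*then*

$$\sum_{k=0}^m\xi_k+\frac32\sum_{k=1}^m\delta_k\ge G(t). \tag{2.4}$$

**Proof** Divide $[1,2]$ into $2^k$ equal intervals. By induction on $k\geq1$, the function $\xi_k^*$ maps each of them affinely onto $[0,6^{-k}]$. Its slopes are $\pm3^{-k}$, with opposite signs on the two halves of each interval of the previous division. So $G$ takes the $2^m$ distinct slopes $-1\pm3^{-1}\pm\dots\pm3^{-m}$.

Put $H_m(\xi)=\xi$ and $H_{k-1}(\xi)=\xi+H_k(|\xi-f_k|/3)$. By backward induction, all slopes of $H_k$ lie in $[1/2,3/2]$. Therefore (2.3) gives

$$\xi_{k-1}+H_k(\xi_k)+\tfrac32\delta_k\ge H_{k-1}(\xi_{k-1}).$$

Summing over $k$ shows that the left side of (2.4) is at least $H_0(\xi_0)\ge H_0(-t)=G(t)$. □

Let $n=3m+1$ and $d=(x_0,y_1,z_1,x_1,\dots,y_m,z_m,x_m)^T$. In the positions of $x_k$, $y_k$ and $z_k$ respectively, we place the residuals

$$x_k-2,\qquad 4x_{k-1}-6y_k+3z_k+f_k,\qquad -2y_k-z_k+4x_k. \tag{2.5}$$

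The matrix $J$ is tridiagonal, and its rows repeat with period three.

**Theorem 2.4** *For (2.5) we have $\|J\|_\infty\|J^{-1}\|_\infty<44$, and $v_1$ has $2^m$ pieces on $[1,2]$. In particular $N_1(3m+1,3)\ge2^m$.*

**Proof** Clearly $\|J\|_\infty=13$. If $\|Jd\|_\infty\le1$, then $|x_k|\le1$, $|6y_k-3z_k|\le5$ and $|2y_k+z_k|\le5$. This gives $\|d\|_\infty\le10/3$ and proves the first assertion.

Let $1\le\Delta\le2$ and $\|d\|_\infty\le\Delta$. Put

$$\xi_k=3\Delta-4x_k,\qquad \bar y_k=\Delta-y_k\ge0,\qquad \bar z_k=\Delta-z_k\ge0 .$$

The last two residuals in (2.5) become

$$6\bar y_k-3\bar z_k-(\xi_{k-1}-f_k),\qquad 2\bar y_k+\bar z_k-\xi_k. \tag{2.6}$$

Let $\delta_k$ be the sum of their absolute values. Since $x_0\le\Delta$ and $2\bar y_k+\bar z_k\ge|2\bar y_k-\bar z_k|$, condition (2.3) holds with $t=\Delta$. Thus

$$\begin{aligned}\|r(d)\|_1&=(m+1)\left(2-\tfrac34\Delta\right)+\tfrac14\sum_k\xi_k+\sum_k\delta_k\\ &\ge(m+1)\left(2-\tfrac34\Delta\right)+\tfrac14G(\Delta).\end{aligned} \tag{2.7}$$

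To obtain equality, take $\xi_k=\xi_k^*(\Delta)$. Choose $\bar y_k,\bar z_k\ge0$ with $\bar y_k\bar z_k=0$ so that the first residual in (2.6) vanishes. Then the second vanishes too. The resulting $d$ lies in the trust region, because $x_0=\Delta$ and $0\le\xi_k,\bar y_k,\bar z_k\le1/6$ for $k\ge1$. Hence $v_1$ equals the last expression in (2.7), and Lemma 2.3 applies. □

### 2.3. Minimax Subproblems

For $q=\infty$ it is convenient to allow a more flexible format. A *band program* with $w$ diagonals has unknowns $z_1,\dots,z_n$ and affine rows $R_1(z),\dots,R_n(z)$ whose coefficient matrix satisfies (1.2). Its constraints are as follows.

- Each unknown is free, or is subject to $z_i\le0$, or is subject to $z_i\le t$.
- Each row is subject to $R_i(z)=0$ or to $R_i(z)\le u$. The empty row $0=0$ is allowed.

The value $g(t)$ of the program is the least $u$ for which these constraints are consistent.

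**Lemma 2.5** *Suppose that $g$ is finite and has $N$ pieces on a bounded open interval of positive numbers. Then there are $F\in\Re^n$ and a nonsingular $J$ with $w$ diagonals for which $v_\infty$ has at least $N$ pieces on $(1,2)$.*

**Proof** Let $K$ be large. For the three kinds of unknowns, respectively, put

$$d_i=z_i/K,\qquad d_i=1+z_i/K,\qquad d_i=1+z_i/K^2 .$$

For the two kinds of rows, respectively, put

$$r_i=KR_i,\qquad r_i=1+R_i/K^2 .$$

This defines a subproblem (1.1) with $w$ diagonals. Let

$$g_K(t)=K^2\left[v_\infty(1+t/K^2)-1\right], \tag{2.8}$$

and fix $t$ in the given interval.

For large $K$, an optimal solution of the band program gives $\|d\|_\infty\le1+t/K^2$ and $\|r\|_\infty\le1+g(t)/K^2$. Hence $g_K(t)\le g(t)$.

Conversely, take a solution of (1.1) with radius $1+t/K^2$, and let $u=g_K(t)$. For large $K$ it satisfies the constraints of the band program, with $z_i\le0$ relaxed to $z_i\le t/K$ and $R_i=0$ relaxed to $|R_i|\le2/K$. Weak duality, with a fixed optimal dual solution of the band program, gives $g_K(t)\ge g(t)-O(1/K)$.

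Thus $g_K\to g$. Apply Lemma 2.1 once to choose $K$, and again to perturb $J$ to a nonsingular matrix. □

**Theorem 2.6** *For all $m\ge1$, $N_\infty(4m+3,4)\ge2^m$.*

**Proof** Order the unknowns as

$$e_0,\ A_0,\ B_0,\ e_1^+,\ e_1^-,\ A_1,\ B_1,\ \dots,\ e_m^+,\ e_m^-,\ A_m,\ B_m .$$

Impose $e_0\le t$ and $e_k^\pm\le0$, and leave the others free. Take the equations $A_0=0$, $B_0=-e_0$ and, for $k\ge1$,

$$e_k^-=e_k^+-2(B_{k-1}-A_{k-1}-f_k),\qquad A_k=B_{k-1},\qquad B_k=A_k-\tfrac16(e_k^++e_k^-).$$

Each equation expresses an unknown through at most three unknowns immediately before it. Put the equation for the unknown in position $i+1$ into row $i$. Let the last row be $B_m\le u$, and leave the remaining rows empty. This is a band program with four diagonals.

With $\xi_k=B_k-A_k$, the equations say that

$$e_0=-\xi_0,\qquad e_k^\pm=\pm(\xi_{k-1}-f_k)-3\xi_k,\qquad B_k=\xi_0+\dots+\xi_k .$$

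So the program minimizes $\sum\xi_k$ subject to (2.3) with all $\delta_k=0$. Its value is $G(t)$ by Lemma 2.3, and Lemma 2.5 completes the proof. □

## 3. Lower Bound for Three Diagonals

The last example carries both a folded number and a running sum along the band. With three diagonals we carry one number only, and pass it through increasing maps.

**Definition 3.1** *A shift is a map $x\mapsto x+\sigma t+b-u$, where $\sigma$ and $b$ are constants. A bend of order $m$ is a map*

$$x\mapsto\max_{1\le i\le m}(\alpha_ix+\beta_i),$$

*where the $\beta_i$ are constants and the $\alpha_i$ are distinct positive constants. A chain $\Psi(x;t,u)$ is a composition of shifts and bends containing at least one shift. Its size is obtained by counting $2$ for each shift and $m+1$ for each bend of order $m$.*

A chain is convex and piecewise linear in $(x,t,u)$. As a function of $u$, it decreases strictly from $+\infty$ to $-\infty$. Therefore

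$$\Psi(0;t,g_\Psi(t))=0 \tag{3.1}$$

defines a convex piecewise linear function $g_\Psi$ on $\Re$.

**Lemma 3.2** *If $\Psi$ has size $n-1$, then some band program with $n$ unknowns and three diagonals has value $g_\Psi(t)-Ct$, where $C$ is a constant.*

**Proof** Replacing $u$ by $u+Ct$ subtracts $Ct$ from $g_\Psi$ and subtracts $C$ from every $\sigma$. We may therefore assume that $\sigma<0$ in all shifts.

Let $\Psi=\psi_k\circ\dots\circ\psi_1$. Since each $\psi_j$ is increasing, we have $u\ge g_\Psi(t)$ exactly when the system

$$x_0\ge0,\qquad x_j\ge\psi_j(x_{j-1})\quad(j=1,\dots,k),\qquad x_k\le0 \tag{3.2}$$

is consistent. Take $-x_0,x_1,\dots,x_k$ as unknowns, with empty rows in their positions. The first and last of them are nonpositive, and the others are free. Between $x_{j-1}$ and $x_j$ we insert unknowns that represent $\psi_j$.

For a shift, insert one unknown $e\le t$, with the row

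$$x_{j-1}+\sigma e+b-x_j\le u .$$

As $\sigma<0$, such an $e$ exists exactly when $x_j\ge\psi_j(x_{j-1})$.

For a bend, insert $e_1,\dots,e_m\le0$. We have to enforce $e_i=\alpha_ix_{j-1}+\beta_i-x_j$ by tridiagonal rows. Consider the following $m+2$ affine functions of $(x_{j-1},x_j)$:

$$x_{j-1},\quad \alpha_1x_{j-1}+\beta_1-x_j,\quad\dots,\quad\alpha_mx_{j-1}+\beta_m-x_j,\quad x_j. \tag{3.3}$$

Their gradients are pairwise independent. Hence any three consecutive functions satisfy an affine relation in which all three coefficients are nonzero. Impose these $m$ relations on $x_{j-1},e_1,\dots,e_m,x_j$, each in the row of its middle unknown. A solution is determined by its first two entries. So the solution set has dimension two, and it coincides with the plane parametrized by (3.3).

The total number of unknowns is one more than the size of $\Psi$. □

We shall join two slightly displaced copies of a chain by one bend. This roughly doubles the size, but multiplies the number of counted pieces by the order of the bend. The use of displaced copies in a recursion is borrowed from Carstensen (1983) and Mulmuley and Shah (2001). Here the difficulty is that one bend must split all the old pieces at once. The following property makes that possible.

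**Definition 3.3** *A point $(t_0,u_0)$ is a mark of $\Psi$, with coefficients $\gamma,\rho>0$, if in a neighborhood of $(0;t_0,u_0)$*

$$\Psi(x;t,u)=\gamma x+\rho L(t,u),\qquad L(t,u)=t_0(t-t_0)-(u-u_0). \tag{3.4}$$

At a mark we have $g_\Psi'(t_0)=t_0$. So marks with different abscissae belong to different pieces.

**Lemma 3.4** *For every integer $l\ge0$ and every $\eta>0$, there is a chain of size $2^l(l+3)-1$ that has $2^{l(l+1)/2}$ marks with distinct abscissae $t_0\ge1$, all of whose coefficients satisfy*

$$|\gamma-1|\le\eta,\qquad|2^{-l}\rho-1|\le\eta. \tag{3.5}$$

**Proof** For $l=0$, take the shift $x+t-u$ and the mark $(1,1)$. Assume the statement for $l$ and all tolerances. We prove it for $l+1$ and a given $\eta$.

*Choice of the bend.* Let $m=2^{l+1}$. Choose distinct numbers $\tau_1,\dots,\tau_m\in(0,1)$, and put

$$\alpha_i=\frac{1-\tau_i}{\tau_i},\qquad\beta_i=2^{l-1}(1-\tau_i). \tag{3.6}$$

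We take the $\tau_i$ so close to $1/2$ that $|\alpha_i-1|<\eta/2$. For $\gamma,\rho>0$ define

$$\theta_i=\frac1{1+\gamma\alpha_i},\qquad \xi_i=\theta_i\left(\frac\rho2-\rho\theta_i-\gamma\beta_i\right). \tag{3.7}$$

When $(\gamma,\rho)=(1,2^l)$, we have $\theta_i=\tau_i$ and $\xi_i=-2^{l-1}\tau_i^2$. In that case

$$(\alpha_i\xi_i+\beta_i)-(\alpha_j\xi_i+\beta_j)=2^{l-1}\frac{(\tau_j-\tau_i)^2}{\tau_j}>0\qquad(j\ne i).$$

By continuity there is $\eta'>0$ such that $|\gamma-1|\le\eta'$ and $|2^{-l}\rho-1|\le\eta'$ imply, for all $i$,

$$\alpha_i\xi_i+\beta_i>\alpha_j\xi_i+\beta_j\qquad(j\ne i), \tag{3.8}$$

$$|\gamma^2\alpha_i-1|\le\eta,\qquad|2^{-l-1}\rho(1+\gamma\alpha_i)-1|\le\eta. \tag{3.9}$$

*The new chain.* Let $\Psi$ be given by the induction hypothesis with tolerance $\eta'$. For $\epsilon>0$, define

$$\phi_\epsilon(x)=\max_i(\alpha_ix+\epsilon^2\beta_i),\qquad T_\epsilon(t,u)=\left(t-\epsilon,\ u-\epsilon t+\tfrac12\epsilon^2\right),$$

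$$\widehat\Psi(x;t,u)=\Psi\big(\phi_\epsilon(\Psi(x;t,u));\ T_\epsilon(t,u)\big). \tag{3.10}$$

The substitution $T_\epsilon$ turns shifts into shifts. Hence $\widehat\Psi$ is a chain, and its size is

$$2\left[2^l(l+3)-1\right]+m+1=2^{l+1}(l+4)-1 .$$

*The new marks.* Fix one of the given marks $(t_0,u_0)$ of $\Psi$, with $\gamma,\rho,L$ as in (3.4). Direct substitution shows that

$$L(T_\epsilon(t,u))=L(t,u)+\epsilon(t-t_0)-\tfrac12\epsilon^2. \tag{3.11}$$

For $i=1,\dots,m$, define $(t_i,u_i)$ by

$$t_i=t_0+\epsilon\theta_i,\qquad\rho L(t_i,u_i)=\epsilon^2\xi_i. \tag{3.12}$$

Evaluate (3.10) at $(0;t_i,u_i)$. As $\epsilon\to0$, the arguments of both copies of $\Psi$ tend to $(0;t_0,u_0)$. For small $\epsilon$ they therefore lie in an open set on which (3.4) holds. The argument of $\phi_\epsilon$ is then $\epsilon^2\xi_i$, where only the $i$th term attains the maximum, by (3.8). Using (3.11), we obtain near $(0;t_i,u_i)$

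$$\widehat\Psi=\gamma^2\alpha_ix+\frac\rho{\theta_i}L(t,u)+\rho\epsilon(t-t_0)+\epsilon^2\left(\gamma\beta_i-\frac\rho2\right). \tag{3.13}$$

By (3.7) and (3.12), this function vanishes at $(0;t_i,u_i)$. Its coefficients of $t$ and $u$ are $(\rho/\theta_i)t_i$ and $-\rho/\theta_i$. Thus $(t_i,u_i)$ is a mark of $\widehat\Psi$, with coefficients $\gamma^2\alpha_i$ and $\rho(1+\gamma\alpha_i)$. These have the required accuracy by (3.9).

The numbers $t_1,\dots,t_m$ are distinct, exceed $t_0$, and tend to $t_0$ as $\epsilon\to0$. Since only finitely many old marks are used, one small $\epsilon$ serves for all of them and keeps all the new abscissae distinct. The number of new marks is $m\,2^{l(l+1)/2}=2^{(l+1)(l+2)/2}$. □

**Theorem 3.5** *For every integer $l\ge0$,*

$$N_\infty\big(2^l(l+3),3\big)\ge2^{l(l+1)/2}. \tag{3.14}$$

*Consequently $N_\infty(n,3)\ge n^{(1/2-o(1))\log_2n}$ as $n\to\infty$.*

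**Proof** Lemmas 3.4, 3.2 and 2.5 give (3.14). For general $n$, take the largest $l$ with $2^l(l+3)\le n$. Then $l=(1-o(1))\log_2n$, and $N_\infty$ is nondecreasing in $n$. □

## 4. Upper Bound for Three Diagonals

Let $J$ be tridiagonal, and write

$$r_k(d)=F_k+a_kd_{k-1}+b_kd_k+c_kd_{k+1},\qquad1<k<n. \tag{4.1}$$

By the remarks after Lemma 2.1, there is no loss in working under the following assumption throughout this section.

**Assumption 4.1** *We have $n\ge3$. All entries next to the diagonal of $J$ are nonzero, and every principal submatrix of $J$ on consecutive indices is nonsingular.*

All constants implied by $O(\cdot)$ are absolute. For $p=(\Delta,\mu)\in\Re^2$ and $1\le i\le j\le n-1$, let $X_{ij}(p)$ be the set of vectors $(d_i,\dots,d_{j+1})$ that satisfy

$$|d_k|\le\Delta\quad(i\le k\le j+1),\qquad|r_k(d)|\le\mu\quad(i<k\le j). \tag{4.2}$$

Put $\pi_k(d)=(d_k,d_{k+1})$. The constraints (4.2) interact with the remaining ones only through the polytope

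$$Y_{ij}(p)=\{(\pi_i(d),\pi_j(d)):\ d\in X_{ij}(p)\}\subset\Re^4. \tag{4.3}$$

We first show that this polytope has few vertices for each fixed $p$. Polygons and polytopes may be empty or of lower dimension.

**Lemma 4.2** *The polygon $\pi_j(X_{ij}(p))$ has at most $4n$ vertices. The same is true of the image under $\pi_j$ of the part of $X_{ij}(p)$ on which $\pi_i$ has a prescribed value. Both statements also hold with $\pi_i$ and $\pi_j$ exchanged.*

**Proof** Start from the square $[-\Delta,\Delta]^2$ or from one of its points, and add the constraints in order. As $c_k\ne0$, equation (4.1) can be solved for $d_{k+1}$. So the attainable values of $\pi_k$ come from those of $\pi_{k-1}$ by an affine map, the addition of a segment, and an intersection with a strip. These operations add at most $0$, $2$ and $2$ vertices, respectively. For the opposite direction, use $a_k\ne0$. □

**Lemma 4.3** *For every $p$, the polytope $Y_{ij}(p)$ has $O(n^5)$ vertices.*

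**Proof** We omit $p$ from the notation. By Lemma 4.2, the polytopes

$$Q_s=\pi_i(X_{i,s-1})\times\pi_j(X_{s+1,j}),\qquad i<s<j, \tag{4.4}$$

have $O(n^3)$ vertices in all. It is enough to count the other vertices of $Y_{ij}$.

Let $\zeta$ be one of them. The linear functions on $\Re^4$ whose only maximizer over $Y_{ij}$ is $\zeta$ form a nonempty open set. Choose one, say $\varphi$, that also has a unique maximizer over each $Q_s$. Let $d$ be a vertex of $X_{ij}$ with image $\zeta$. Then $d$ maximizes $\varphi(\pi_i,\pi_j)$ over $X_{ij}$. Let $y_s$ be the Lagrange multiplier of the two-sided constraint on $r_s$, signed so that

$$r_s(d)=\mu\,\mathrm{sign}(y_s)\quad\text{whenever }y_s\ne0. \tag{4.5}$$

No two consecutive multipliers vanish. Indeed, if $y_s=y_{s+1}=0$, then $d$ stays optimal when rows $s$ and $s+1$ are deleted. The feasible set becomes $X_{i,s-1}\times X_{s+1,j}$. Thus $\zeta$ maximizes $\varphi$ over $Q_s$ and is a vertex of $Q_s$, contrary to its choice.

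Call an index $k$ a *contact* if $|d_k|=\Delta$, and call row $s$ *slack* if $|r_s(d)|<\mu$. System (4.2) has two more unknowns than rows. Since $d$ is a vertex, the number of contacts exceeds the number of slack rows by at least two. Hence there are successive contacts $k<l$ with no slack row strictly between them.

For $k+1<s<l-1$, the unknown $d_s$ is not at a bound and does not occur in the objective. Therefore

$$c_{s-1}y_{s-1}+b_sy_s+a_{s+1}y_{s+1}=0. \tag{4.6}$$

So $(y_{k+1},\dots,y_{l-1})$ lies in a space of dimension at most two that depends only on $J$, $k$ and $l$. Vectors in this space have $O(n)$ sign patterns.

At most one of these multipliers is zero. For suppose that $y_s=y_{s'}=0$ with $k<s<s'<l$. Then $s'>s+1$, and (4.6) gives a homogeneous system for $y_{s+1},\dots,y_{s'-1}$. Its matrix is nonsingular by Assumption 4.1. Hence $y_{s+1}=0$, which is impossible.

By (4.5), there are thus $O(n)$ possibilities for the residuals $r_{k+1}(d),\dots,r_{l-1}(d)$, each of which is $\pm\mu$. Together with $d_k=\pm\Delta$ and $d_l=\pm\Delta$, they determine $d_k,\dots,d_l$, again by Assumption 4.1. Allowing for all $k$ and $l$, we find that the pair $(k,\pi_k(d))$ belongs to a set of $O(n^3)$ elements that does not depend on $\zeta$.

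Finally, fix $k$ and the value of $\pi_k$. The constraints on its two sides are then independent. By Lemma 4.2, the corresponding subset of $Y_{ij}$ is a product of two polygons with at most $4n$ vertices each. If it contains the extreme point $\zeta$, then $\zeta$ is one of its $O(n^2)$ vertices. The total is $O(n^5)$. □

A nonempty polytope in $\Re^4$ with $V$ vertices is an intersection of at most $V^4+8$ half-spaces. If a system of linear inequalities describes the polytope, then by duality each of these half-spaces is implied by at most four members of the system. An inconsistent system in $\Re^4$ has an inconsistent subsystem of at most five members. Hence we have the following consequence.

**Corollary 4.4** *There is $M=O(n^{20})$, depending only on $n$, such that every finite system of linear inequalities describing a set $Y_{ij}(p)$ has a subsystem of at most $M$ members with the same solution set.*

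Now let $p$ vary. By a *list* we mean a finite system

$$g_e^T\zeta\le\ell_e(p),\qquad e\in E, \tag{4.7}$$

with constant vectors $g_e\in\Re^4$ and affine functions $\ell_e$. Signs take values in $\{-1,0,1\}$.

**Lemma 4.5** *For any list there are at most $|E|^5$ affine functions of $p$ whose signs determine which sublists are consistent, and which sublists have the same solution set as the whole list.*

**Proof** A minimal dependent subfamily of the $g_e$ has at most five members. Its dependence $\sum\lambda_eg_e=0$ is unique up to a factor. For each such subfamily, take the function $\sum\lambda_e\ell_e(p)$.

By Farkas' lemma, a sublist is inconsistent exactly when it contains such a subfamily with all $\lambda_e>0$ and $\sum\lambda_e\ell_e(p)<0$. A consistent sublist implies a further member $e$ exactly when

$$g_e=\sum\lambda_{e'}g_{e'}\quad\text{and}\quad\sum\lambda_{e'}\ell_{e'}(p)\le\ell_e(p)$$

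for some positive $\lambda_{e'}$ and some linearly independent, possibly empty, family of its vectors $g_{e'}$. That family and $g_e$ together are minimally dependent. So both questions are decided by the chosen signs. □

It remains to merge the sets $Y_{ij}$ in logarithmically many rounds. Lueker, Megiddo and Ramachandran (1990) merge projections in this way for systems with two variables in each inequality. Counting parameter regions round by round is an idea of Mulmuley (1999). In our setting, Corollary 4.4 keeps every round of polynomial size.

**Theorem 4.6** *There is an absolute constant $C$ such that $N_\infty(n,3)\le n^{C\log n}$ for all $n\ge3$.*

**Proof** By a *cell* we mean a nonempty relatively open convex subset of $\Re^2$, possibly a single point. We maintain a division of $[1,n-1]$ into consecutive intervals $[i,j]$ with shared endpoints, and a partition of $\Re^2$ into cells. For each cell and each interval, we maintain a list of at most $M$ members that describes $Y_{ij}(p)$ for every $p$ in the cell.

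Initially the intervals are $[i,i+1]$, and the only cell is $\Re^2$. Ten inequalities suffice for each interval, and we may assume $M\ge10$.

In one round we join the intervals in adjacent pairs, possibly leaving one over. Fix a cell and a pair $[i,j]$, $[j,k]$. We have

$$Y_{ik}(p)=\{(\omega,\omega''):\ (\omega,\omega')\in Y_{ij}(p)\text{ and }(\omega',\omega'')\in Y_{jk}(p)\text{ for some }\omega'\in\Re^2\}.$$

Remove the two coordinates of $\omega'$ by Fourier-Motzkin elimination. The multipliers used do not depend on $p$. So we obtain a list of at most $(2M)^4$ members that describes $Y_{ik}(p)$ throughout the cell.

Apply Lemma 4.5 to the lists of all the pairs. This gives at most $S=n(2M)^{20}$ affine functions. On the plane they have $O(S^2)$ sign patterns, so they divide the cell into $n^{O(1)}$ new cells. In each new cell choose one point $p$, and shorten every list at that point by Corollary 4.4. By Lemma 4.5, the shortened lists are valid on the whole new cell. This completes the round.

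After at most $\lceil\log_2n\rceil$ rounds only $[1,n-1]$ remains, and there are $n^{O(\log n)}$ cells. The constraints $|r_1|\le\mu$ and $|r_n|\le\mu$ involve only $\pi_1$ and $\pi_{n-1}$. Append them to each list, and subdivide once more by Lemma 4.5. There are still $n^{O(\log n)}$ cells, and consistency of the full system is now constant on each of them. In other words, every cell lies inside or outside

$$\Omega=\{(\Delta,\mu):\ \Delta\ge0,\ \mu\ge v_\infty(\Delta)\}.$$

Each breakpoint of $v_\infty$ gives an extreme point of $\Omega$. A relatively open convex subset of $\Omega$ that contains an extreme point consists of that point alone. Therefore the number of breakpoints is at most the number of cells. □

Theorems 3.5 and 4.6 give $N_\infty(n,3)=n^{\Theta(\log n)}$. The other entries of the table follow from Theorems 2.2, 2.4 and 2.6.

## 5. Discussion

A narrow band does not give a polynomial bound for following either linear programming subproblem through a change of radius. Two diagonals suffice for a polynomial number of pieces, and three do not. With three diagonals, the choice of residual norm separates exponential from quasi-polynomial growth.

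The results concern square systems, linear models and the exact dependence on the radius. For one fixed radius and rational data, (1.1) can of course be solved in polynomial time. Our lower bounds apply to methods that stay optimal while the radius moves, and not to every pivot rule. The upper bounds count pieces, so they do not limit degenerate pivots within a piece.

Two questions remain. First, Theorem 3.5 gives the constant $1/2$ in front of $\log_2n$ in the exponent, while the constant from Theorem 4.6 is far larger. Second, the minimax examples are obtained by limiting arguments with very unequal scalings, unlike the example of Theorem 2.4. We do not know whether tridiagonal minimax subproblems of bounded condition number can have more than polynomially many pieces.

## References

[1] P.J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

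[2] I.S. Duff, J. Nocedal and J.K. Reid, "The use of linear programming for the solution of sparse sets of nonlinear equations", *SIAM J. Sci. Stat. Comput.* 8(1987) 99-108.

[3] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs", in: *Proc. 60th IEEE Symposium on Foundations of Computer Science* (2019).

[4] B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, "Large shadows from sparse inequalities", arXiv:1308.2495, 2013.

[5] B. Gärtner, M. Jaggi and C. Maria, "An exponential lower bound on the complexity of regularization paths", *J. Comput. Geom.* 3(2012) 168-195.

[6] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[7] V. Klee and G.J. Minty, "How good is the simplex algorithm?", in: O. Shisha, ed., *Inequalities III* (Academic Press, New York, 1972) pp. 159-175.

[8] G.S. Lueker, N. Megiddo and V. Ramachandran, "Linear programming with two variables per inequality in poly-log time", *SIAM J. Comput.* 19(1990) 1000-1010.

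[9] K. Madsen, "An algorithm for minimax solution of overdetermined systems of non-linear equations", *J. Inst. Math. Appl.* 16(1975) 321-328.

[10] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path", arXiv:1205.0079, 2012.

[11] K. Mulmuley, "Lower bounds in a parallel model without bit operations", *SIAM J. Comput.* 28(1999) 1460-1509.

[12] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem", *J. Comput. System Sci.* 63(2001) 253-267.

[13] K.G. Murty, "Computational complexity of parametric linear programming", *Math. Prog.* 19(1980) 213-219.

[14] Y. Yuan, "Trust region algorithms for nonlinear equations", presented at the Conference on Scientific Computation, Hong Kong, March 1994.
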